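# A Sharp Fidelity Threshold for Taylor Attribution of Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Taylor attribution explains the output change of a network between an input and a baseline by dividing the terms of a Taylor expansion among the features. We determine how much of that change the terms contain, for Gaussian networks of width $N\to\infty$ with fixed depth and input dimension. For sigmoid, tanh and softplus activations, a faithful attribution needs expansion order $\exp(\Theta(\sqrt{\log N}))$, even if the derivatives are exact and may be combined in any way. For one hidden layer, and for deep networks with contracting hidden layers, the threshold is sharp. Its exponent is proportional to the hyperbolic distance between input and baseline. Below the threshold the error does not vanish, and above it an explicit linear combination of the derivatives recovers Integrated Gradients. For one hidden layer we also find the exact limiting error: the Taylor terms are worth as much as observing the network on a hyperbolic ball. For GELU, in contrast, an order independent of the width suffices. The thresholds persist under Bayesian and Langevin training on a fixed dataset.

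## 1 Introduction

Attribution methods score the contribution of each input feature to a prediction. Deng et al. (2021) compared seven such methods by expanding the network at the input and asking how each method allocates the Taylor terms. Later work extended this description to fourteen methods (Deng et al. 2023).

The approach presupposes that the Taylor terms account for the output change being explained. Deng et al. call this *fidelity* and make low approximation error their first principle. They measured normalized second-order errors of 0.084 and 0.420 on two sigmoid networks, and proposed softplus as a smooth substitute for ReLU. Three questions remain. **Order**: *how many orders of the expansion are needed?* **Fidelity**: *how much can be attributed with fewer?* **Dependence**: *what roles do the baseline and the activation play?*

There are two challenges. The first (**Ch1**) is that divergence of the Taylor series settles nothing. A finite sigmoid network is analytic, so its derivatives at one point determine it everywhere. A lower bound must therefore defeat every resummation and every nonlinear use of exact derivatives. The second (**Ch2**) is that the required order grows with the width and is governed by rare neurons with large weights. It cannot be read from the infinite-width limit.

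We address both by showing that a differential operator which is bounded on the neurons of a wide layer acts locally. Its range is measured in a hyperbolic metric on the input space. This paper has three main contributions:

- We determine the logarithm of the required order up to a constant factor at every fixed depth, and find the sharp constant for shallow and for contracting deep networks.
- We give the exact limiting error of the best Taylor attribution for one hidden layer.
- We construct attributions attaining the upper bounds, and show that GELU removes the dependence on width.

## 2 A Framework for Measuring Fidelity

Fix an input $x\in\mathbb R^n$ and a baseline $\tilde x\ne x$, and put $\Delta=\tilde x-x$. Table 1 lists the main symbols.

| Symbol | Description |
|---|---|
| $N,\ L$ | Width and number of hidden layers |
| $K$ | Expansion order, which may depend on $N$ |
| $\beta,\ \tau$ | Activation sharpness and weight scale |
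| $\lambda_N$ | The scale $\beta\sqrt{(\log N)/2}$ |
| $d,\ B_s$ | Hyperbolic distance and closed ball of radius $s$ about $x$ |
| $\operatorname{err}(a)$ | Output change left unexplained by the attribution $a$ |

*Table 1: Main symbols.*

### 2.1 Order-K Taylor Attribution

Deng et al. divide the terms $\partial^\kappa f(x)\Delta^\kappa/\kappa!$, $1\le|\kappa|\le K$, among the features. The sum of these terms is denoted $g_K$. We allow much more. An **order-$K$ attribution** is any vector $a\in\mathbb R^n$ that is a measurable function of $(\partial^\kappa f(x))_{|\kappa|\le K}$. Its error is
$$\operatorname{err}(a)=\Big|f(\tilde x)-f(x)-\sum_i a_i\Big|.$$
With this sign convention, Integrated Gradients (Sundararajan, Taly and Yan 2017) is $\mathrm{IG}_i=\Delta_i\int_0^1\partial_if(x+t\Delta)\,dt$. Its entries sum to $f(\tilde x)-f(x)$.

### 2.2 Wide Networks

We study the networks
$$h^1_j(y)=w_j\cdot y+b_j,\qquad h_j^{\ell+1}=\frac{\tau}{\sqrt N}\sum_{k=1}^N W^{\ell+1}_{jk}\sigma(h^\ell_k)+b_j^{\ell+1},\qquad f=\frac{\tau}{\sqrt N}\sum_{k=1}^NW^{L+1}_k\sigma(h_k^L),$$
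where all weights and biases are independent standard Gaussians. Let $S(h)=1/(1+e^{-\beta h})$. Except in Theorem 4, $\sigma$ is one of
$$S(h),\qquad \tanh(\beta h/2),\qquad \beta^{-1}\log(1+e^{\beta h}).$$
The quantities $n,L,x,\tilde x$ and $\beta,\tau>0$ are fixed as $N\to\infty$. We write *whp* for "with probability tending to one".

### 2.3 The Distance to the Baseline Point

Define $d$ by
$$\cosh d(x,y)=\sqrt{1+|x|^2}\sqrt{1+|y|^2}-x\cdot y .$$
This is the distance in the hyperboloid model of hyperbolic space. The length of a tangent vector $v$ at $y$ is given by $|v|_y^2=v^{\mathsf T}(I+yy^{\mathsf T})^{-1}v$.

This metric appears for a simple reason. A neuron that switches at $y$ has bias $-w\cdot y$, so its parameters have squared norm $w^{\mathsf T}(I+yy^{\mathsf T})w$. Among $N$ neurons, this norm is at most about $\sqrt{2\log N}$.

## 3 Revisiting the Fidelity of Taylor Attribution

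All proofs are in Appendix A.

### 3.1 The Threshold and the Fidelity Curve

**Below the threshold.** The first result holds at every depth.

**Theorem 1.** *Suppose that $\limsup(\log K)/\lambda_N<d(x,\tilde x)$. There is a constant $C$ such that every sequence of order-$K$ attributions satisfies, for every $\varepsilon>0$,*
$$\limsup_{N\to\infty}\ \mathbb P(\operatorname{err}(a)\le\varepsilon)\le C\sqrt\varepsilon .$$

In particular, no fixed or polylogarithmic order gives vanishing error, however close the fixed baseline is to the input.

**Above the threshold.** Put $r_0=\max(|x|,|\tilde x|)$ and $\tau_*=\tau\sup_{\mathbb R}\sigma'$. Define $\Gamma=1$ if $L=1$, and otherwise
$$\Gamma=\max\Big\{1,\ \sqrt{1+r_0^2}\ \max_{1\le\ell<L}\tau_*^{\,\ell}\Big\}.$$

**Theorem 2.** *Suppose that $\liminf(\log K)/\lambda_N>\Gamma\, d(x,\tilde x)$. There is an explicit order-$K$ attribution such that whp*
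$$\operatorname{err}(a)\le\sum_i|a_i-\mathrm{IG}_i|\le 1/N .$$
*Each $a_i$ is a linear combination, with deterministic coefficients, of derivatives $\partial^\kappa f(x)$ with $\kappa_i\ge1$.*

When $\Gamma=1$, the two theorems match, and the critical order is
$$K=\exp\Big((1+o(1))\,\beta\, d(x,\tilde x)\sqrt{\tfrac12\log N}\Big).$$
This covers all networks with one hidden layer, and all deep networks that contract in the sense that $\tau_*\sqrt{1+r_0^2}\le1$. Standard sigmoid networks ($\beta=\tau=1$) of any depth qualify when $r_0^2\le15$.

**The exact fidelity.** Let $L=1$. The infinite-width network $f_\infty$ is the centered Gaussian process with covariance $\tau^2\,\mathbb E[\sigma(w\cdot y+b)\sigma(w\cdot y'+b)]$.

**Theorem 3.** *If $L=1$ and $(\log K)/\lambda_N\to s\in(0,\infty)$, then*
$$\lim_{N\to\infty}\ \inf_a\ \mathbb E\operatorname{err}(a)^2=\operatorname{Var}\big(f_\infty(\tilde x)\ \big|\ f_\infty(y),\ y\in B_s\big),$$
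*where the infimum is over order-$K$ attributions. The limit is positive exactly when $s<d(x,\tilde x)$.*

Thus $K$ orders of derivatives are worth the values of the network within hyperbolic distance $(\log K)/\lambda_N$ of the input.

**Other activations.** The obstruction comes from the complex singularities of $\sigma$.

**Theorem 4.** *Let $\sigma$ be entire and real on $\mathbb R$, with $|\sigma(h)|\le C_0(1+|h|)^{C_0}e^{C_0(\operatorname{Im}h)^2}$. For each $p>0$ there are a constant $C$ and linear order-$K$ attributions, both independent of $N$, such that with probability at least $1-p$,*
$$\sum_i|a_i-\mathrm{IG}_i|\le Ce^{-K/C}\qquad\text{for all }K\ge1 .$$

GELU, erf and sine satisfy the hypothesis. Table 2 summarizes the results.

| Activation | Depth | Order for a faithful attribution |
|---|---|---|
| Sigmoid, tanh, softplus | One layer, or contracting | $\exp\big((d(x,\tilde x)+o(1))\lambda_N\big)$ |
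| Sigmoid, tanh, softplus | Any | $\exp(\Theta(\sqrt{\log N}))$ |
| GELU, erf, sine | Any | $O(\log(1/\varepsilon))$ for error $\varepsilon$, at every width |

*Table 2: Required expansion order.*

### 3.2 Trained Networks and Large Input Dimension

**Corollary 1.** *Replace the Gaussian law $\mathbb P_N$ of the parameters by any law $\mathbb Q_N$ with $\sup_N\mathrm{KL}(\mathbb Q_N\|\mathbb P_N)<\infty$. Theorems 2 and 4 still hold. Theorem 1 holds with the bound $C/\log(1/\varepsilon)$ for $\varepsilon\le1/2$.*

For example, let $\mathcal L$ be a fixed positive multiple of the squared or logistic loss on a fixed training set. The corollary covers the posterior proportional to $e^{-\mathcal L}\mathbb P_N$. It also covers training of all layers, for any length of time, by the Langevin dynamics $d\Theta=-(\nabla\mathcal L+\Theta)\,dt+\sqrt2\,dB$ started from $\mathbb P_N$.

**Corollary 2.** *Suppose that $\sum_ia_i$ depends only on $f(x),g_1,\dots,g_K$. Then Theorem 1 holds with $d(x,\tilde x)$ replaced by the hyperbolic length of the straight segment $[x,\tilde x]$. Here $n$ may depend arbitrarily on $N$, provided that $|x|$, $|\tilde x|$ and $x\cdot\tilde x$ are fixed.*

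### 3.3 The Three Principles Revisited

**Low approximation error.** For the smooth activations considered by Deng et al., no order independent of the width makes the error arbitrarily small. The critical exponent is proportional to $\beta$, so bringing softplus closer to ReLU raises the cost.

**Correct assignment.** The attribution in Theorem 2 gives a feature only derivatives that involve it. If the line through $x$ and $\tilde x$ misses the origin, the segment is strictly longer than the geodesic. For $\Gamma=1$, Corollary 2 then shows that an optimal attribution must weight terms of the same order differently.

**Baseline selection.** The baseline affects the sharp threshold only through $d(x,\tilde x)$. For the zero baseline this distance is $\operatorname{arsinh}|x|$.

## 4 Related Work

The closest works are Deng et al. (2021, 2023), which identify how methods allocate Taylor terms but do not determine the order required. Lundstrom and Razaviyayn (2023) use continuity under Taylor approximation as an axiom. Bilodeau et al. (2024) limit what complete linear attributions reveal about a model, whereas we ask when derivatives can produce a complete attribution at all. Wang, Wang and Ziyin (2026) obtain geometric error decay by matching derivatives within a radius of analyticity.

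Re-expansion through a conformal map is classical. Costin and Dunne (2022) prove its worst-case optimality over all bounded analytic functions on a given domain, and Trefethen (2020) quantifies the exponential loss along a strip. Such worst-case bounds do not give lower bounds for typical networks. Holzmüller and Schölpple (2025) study the smoothness of infinite-width networks, and Karvonen and Oates (2026) contrast prediction under analytic and Gevrey kernels.

Our proofs borrow the sampling argument of Cohen, Davenport and Leviatan (2013), the contour argument behind the log-log theorem of Levinson (1940), and the logarithmic map used by Barvinok (2016).

## 5 Conclusion and Future Work

We determined the order at which Taylor attribution becomes faithful for wide smooth networks, and its exact limiting error for one hidden layer. The results are asymptotic, and the error below the threshold can be small when the baseline is close. The sharp constant for deep networks with $\Gamma>1$ remains open. So do noiseless gradient training and the use of all mixed derivatives when $n$ grows with $N$.

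## References

- Adler, R.; Taylor, J. 2007. *Random Fields and Geometry.* Springer.
- Barvinok, A. 2016. *Combinatorics and Complexity of Partition Functions.* Springer.
- Bilodeau, B.; Jaques, N.; Koh, P. W.; Kim, B. 2024. Impossibility theorems for feature attribution. *PNAS.*
- Cohen, A.; Davenport, M.; Leviatan, D. 2013. On the stability and accuracy of least squares approximations. *Found. Comput. Math.*
- Costin, O.; Dunne, G. 2022. Uniformization and constructive analytic continuation of Taylor series. arXiv:2009.01962.
- Deng, H.; Zou, N.; Du, M.; Chen, W.; Feng, G.; Hu, X. 2021. A unified Taylor framework for revisiting attribution methods. *AAAI.* arXiv:2008.09695.
- Deng, H.; et al. 2023. Understanding and unifying fourteen attribution methods with Taylor interactions. arXiv:2303.01506.
- Harel, I.; Wolanowsky, Y.; Vardi, G.; Srebro, N.; Soudry, D. 2025. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. arXiv:2505.19087.
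- Helgason, S. 1999. *The Radon Transform*, 2nd ed. Birkhäuser.
- Holzmüller, D.; Schölpple, M. 2025. Beyond ReLU: how activations affect neural kernels and random wide networks. arXiv:2506.22429.
- Hörmander, L. 1990. *The Analysis of Linear Partial Differential Operators I.* Springer.
- Karvonen, T.; Oates, C. 2026. Why not to use the Gaussian kernel. arXiv:2608.26974.
- Levinson, N. 1940. *Gap and Density Theorems.* AMS.
- Lundstrom, D.; Razaviyayn, M. 2023. Distributing synergy functions. arXiv:2305.03100.
- Sundararajan, M.; Taly, A.; Yan, Q. 2017. Axiomatic attribution for deep networks. *ICML.*
- Trefethen, L. N. 2020. Quantifying the ill-conditioning of analytic continuation. *BIT.*
- Wang, H.-Y.; Wang, M.; Ziyin, L. 2026. Width-independent compressibility of deep neural networks. arXiv:2608.21752.

## Appendix A: Proof of Theorems

Put $\rho=\pi/\beta$ and $R_N=\sqrt{2\log N}$, so that $\lambda_N=\pi R_N/(2\rho)$. The letter $\theta$ denotes a Euclidean unit vector. Constants $C,c>0$ do not depend on $N$ or $\theta$, and $N$ is large except in Theorem 4. For $z\in\mathbb C^N$ write $\|z\|_N^2=N^{-1}\sum_j|z_j|^2$.

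The three activations extend holomorphically to $\mathbb C\setminus\{it:t\in\mathbb R,\ |t|\ge\rho\}$. For each $\rho_1<\rho$, the derivatives $\sigma'$ and $\sigma''$ are bounded on
$$\mathcal D(\rho_1)=\{|\operatorname{Re}h|\ge1\}\cup\{|\operatorname{Im}h|\le\rho_1\}.$$
Also $|\sigma(h)|\le C(1+|h|)$ on this set and on the sector $|\operatorname{Im}h|\le|\operatorname{Re}h|$.

Define the interval $I_\theta(s)=\{p\in\mathbb R:|\operatorname{arsinh}p-\operatorname{arsinh}(\theta\cdot x)|\le s\}$.

**Lemma 1.** *We have $\{\theta\cdot y:y\in B_s\}=I_\theta(s)$ and $B_s=\bigcap_\theta\{y:\theta\cdot y\in I_\theta(s)\}$. In particular, $B_s$ is convex. On a geodesic segment, the Euclidean norm is largest at an endpoint.*

*Proof.* The function $\operatorname{arsinh}(\theta\cdot y)$ has hyperbolic gradient of norm one, and the metric is complete. This gives the first claim. A unit-speed geodesic, parametrized from its point $y_0$ nearest the origin, has the form $y_0\cosh t+\theta\sinh t$ with $\theta\perp y_0$. Along it, $\operatorname{arsinh}(\theta\cdot y)=t$ and $|y|^2$ is convex in $t$. This gives the other claims. ∎

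### Proof of Theorem 1

Increasing $K$ only helps the attribution, so we may assume that $(\log K)/\lambda_N\to s$ with $0<s<d(x,\tilde x)$. Steps 1–3 hold for every $s\in(0,\infty)$ and will be reused.

Write $\vartheta=(w,b)$ and $\sigma_\vartheta(y)=e_y(\vartheta)=\sigma(w\cdot y+b)$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{n+1}$. Let $V$ be the space of functions $v(\vartheta)=P\sigma_\vartheta$, where
$$PF=\sum_{|\kappa|\le K}c_\kappa\partial^\kappa F(x),\qquad c_\kappa\in\mathbb R .$$
With $\vartheta_j=(w_j,b_j)$, the central quantity is
$$D_N^2=\min_{v\in V}\frac1N\sum_j\big(e_{\tilde x}(\vartheta_j)-v(\vartheta_j)\big)^2 .$$

**Step 1: from the neurons to the Gaussian measure.** Use the coordinates $(w,h)$ with $h=w\cdot x+b$. Each $v\in V$ equals $\sum c_\kappa w^\kappa\sigma^{(|\kappa|)}(h)$. It has degree at most $K$ in $w$. Since $S'=\beta S(1-S)$, the derivative $\partial_hv$ is a polynomial of degree at most $K+2$ in $S(h)$.

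Markov's polynomial inequality states that $\max_J|q'|\le2(\deg q)^2|J|^{-1}\max_J|q|$ on an interval $J$. On a unit interval, $S'$ varies by a factor at most $e^\beta$. Hence $\max|\partial_h^2v|\le CK^2\max|\partial_hv|$ on every unit segment in the $h$ direction. So $|\partial_hv|$ exceeds half its maximum on a subsegment of length $cK^{-2}$, and integration gives $\max|\partial_hv|\le CK^2\max|v|$.

Applying Markov's inequality also in each $w_i$, we get $\max_Q|\nabla v|\le CK^2\max_Q|v|$ on every unit cube $Q$. The same argument applies to the first derivatives of $v$. Moreover, $|v|$ exceeds half its maximum on a subcube of side $cK^{-2}$. Thus $\|v\|_{C^2(Q)}\le CK^{n+5}\|v\|_{L^2(Q)}$.

Set $R=R_N-\sqrt{R_N}$. Let $\Omega$ be the union of the lattice unit cubes meeting $\{|\vartheta|\le R\}$, and put $\|v\|_\Omega^2=\int_\Omega v^2d\gamma$. Since $\Omega\subset\{|\vartheta|\le R+C\}$ and $K=e^{O(R)}$,
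$$\|v\|_{C^2(\Omega)}\le M\|v\|_\Omega\quad(v\in V),\qquad M=e^{R^2/4+O(R)}.\tag{1}$$

Let $v_N$ be the orthogonal projection of $e_{\tilde x}$ onto $V$ for $\|\cdot\|_\Omega$. From now on, $P=P_N$ is a functional representing $v_N$. Note that $\|v_N\|_\Omega\le C$.

Let $\varphi_1,\dots,\varphi_m$ be an orthonormal basis of $V$, so $m\le(K+1)^n$. By (1), $\sum\varphi_i^2\le M^2$ and $|e_{\tilde x}-v_N|\le CM$ on $\Omega$. The Gram matrix of $(e_{\tilde x}-v_N,\varphi_1,\dots,\varphi_m)\mathbf 1_\Omega$ is $\operatorname{diag}(\|e_{\tilde x}-v_N\|_\Omega^2,1,\dots,1)$. The expected squared Frobenius error of its empirical version is at most
$$CM^2(m+1)/N=\exp\big(-R_N^{3/2}+O(R_N)\big)\to0 .$$
Consequently, whp,
$$D_N^2\ge\|e_{\tilde x}-v_N\|_\Omega^2-o(1).\tag{2}$$

**Step 2: the functional acts locally.** For a function $G(p)$ of one variable, write $P_\theta G=P[G(\theta\cdot y)]$. Fix $s'>s$. We claim that
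$$|P_\theta G|\le e^{R^2}\sup\{|G(\zeta)|:\operatorname{dist}(\zeta,I_\theta(s'))\le C/R\}\tag{3}$$
whenever $G$ is holomorphic near the indicated set.

Let $T(\vartheta)=P[\tanh(\beta(w\cdot y+b)/2)]$. For the three activations, $T$ equals respectively $2(v_N-v_N(0))$, $v_N$ and $2(\partial_bv_N-\partial_bv_N(0))$. Since $T(0)=0$, (1) gives $|T(\vartheta)|\le CM|\vartheta|$ for $|\vartheta|\le R$.

Apply Möbius inversion to $\tanh(\beta h/2)=\frac4\beta\sum_{k\ge1\text{ odd}}h/(h^2+k^2\rho^2)$. With $\mu$ the Möbius function, this gives
$$\frac h{h^2+\rho^2}=\frac\beta4\sum_{k\ge1\text{ odd}}\frac{\mu(k)}k\tanh\frac{\beta h}{2k}.$$
The series converges absolutely and locally uniformly for $|\operatorname{Im}h|<\rho$. We may therefore put $h=w\cdot y+b$ and apply $P$ termwise. This yields $|P[h/(h^2+\rho^2)]|\le CMR$ for $|\vartheta|\le R$.

Let $\Psi(\zeta)=P_\theta[(\zeta-p)^{-1}]$. This rational function vanishes at infinity. Its only pole is at $\theta\cdot x$ and has order at most $K+1$. For $\zeta=\xi+iq$, choosing $\vartheta=(\rho/|q|)(\theta,-\xi)$ above gives
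$$|\operatorname{Re}\Psi(\zeta)|\le CMR/|q|\qquad\text{if }|q|\ge(\rho/R)\sqrt{1+\xi^2}.$$
Suppose that $|q|\ge(1+R^{-1/2})(\rho/R)\sqrt{1+\xi^2}$. Then the last bound holds throughout the disc of radius $|q|/R$ about $\zeta$. The gradient estimate for harmonic functions gives $|\Psi'(\zeta)|\le CMR^2/q^2$. Integrating vertically from infinity, we obtain $|\Psi(\zeta)|\le CMR^3$.

Put $\delta=(1+2R^{-1/2})\rho/R$ and $z_0=\operatorname{arsinh}(\theta\cdot x)$. If $|\operatorname{Im}z|=\delta$ and $\sinh z=\xi+iq$, then $|q|\ge\sin\delta\,\sqrt{1+\xi^2}$. So $|\Psi(\sinh z)|\le CMR^3$ on these two lines. The function
$$\Psi(\sinh z)\,\tanh^{K+1}\frac{\pi(z-z_0)}{4\delta}$$
is holomorphic on the strip $|\operatorname{Im}z|\le\delta$ and vanishes at infinity. Its second factor has modulus one on the boundary. By the maximum principle, it is bounded by $CMR^3$ throughout the strip.

On the segments $\operatorname{Re}z=z_0\pm s'$, the second factor has modulus at least $(1-2e^{-\pi s'/(2\delta)})^{K+1}$. This tends to one, because $\pi/(2\delta)\sim\lambda_N$ and $s'>s$. Hence $|\Psi\circ\sinh|\le CMR^3$ on the whole boundary of the rectangle $|\operatorname{Re}z-z_0|\le s'$, $|\operatorname{Im}z|\le\delta$. Cauchy's formula $P_\theta G=\frac1{2\pi i}\oint G\Psi\,d\zeta$ on the image of this boundary proves (3).

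**Step 3: a bound that does not grow with $N$.** Let $\Lambda$ be either $P$ or the functional $F\mapsto F(\tilde x)-PF$. Define $\Lambda_\theta$ as we defined $P_\theta$, and put $u(\vartheta)=\Lambda\sigma_\vartheta$ and
$$\|u\|_\theta^2=\int_{r>0,\ r^2+b^2\le R^2}u(r\theta,b)^2\,r^{n-1}e^{-(r^2+b^2)/2}\,dr\,db .$$
Then $\int\|u\|_\theta^2\,d\theta\le C\|u\|_\Omega^2$. Let $G_\zeta(p)=e^{-p^4}/(\zeta-p)$ and $t=|\operatorname{Im}\zeta|$. We claim that, with $C$ independent of $\zeta$,
$$|\Lambda_\theta G_\zeta|\le e^{Ct^{-4}}\|u\|_\theta+e^{-R^2}\qquad(R^{-1/4}\le t\le1).\tag{4}$$

For $r\in[2\rho/t,4\rho/t]$, put $q=\rho/r$ and
$$k(\xi)=\frac{G_\zeta(\xi+iq)-G_\zeta(\xi-iq)}{2iq}.$$
The Fourier transform of $k$ is that of $G_\zeta'$ multiplied by $\sinh(q\omega)/(q\omega)$. The transform of the logistic density $\frac d{dp}S(rp)$ is $q\omega/\sinh(q\omega)$. Therefore $G_\zeta(p)=\int k(\xi)S(r(p-\xi))\,d\xi$ and $\int k=0$. It follows that
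$$G_\zeta(p)=\int\tilde k(\xi)\,\sigma(r(p-\xi))\,d\xi,\qquad|\tilde k(\xi)|\le Ct^{-2}e^{-\xi^4/2},$$
with $\tilde k=k$, $k/2$ or $k'/r$ for the three activations. Hence $\Lambda_\theta G_\zeta=\int\tilde k(\xi)u(r\theta,-r\xi)\,d\xi$.

Average this identity over $r$. The part with $r^2(1+\xi^2)\le R^2$ is at most $e^{Ct^{-4}}\|u\|_\theta$ by Cauchy–Schwarz, since
$$\int e^{-\xi^4+r^2(1+\xi^2)/2}\,d\xi\le e^{Ct^{-4}}.$$
On the remaining part, $r\le4\rho R^{1/4}$ forces $|\xi|\ge cR^{3/4}$. Since $r/R\to0$, (3) applies to the neuron and gives $|u(r\theta,-r\xi)|\le CRe^{R^2}(1+|\xi|)$. This part is therefore at most $e^{-R^2}$, which proves (4).

Now fix $a\in(0,1]$ and a real point $p^*$ at distance at least $2a$ from $I_\theta(s')$. For the second choice of $\Lambda$, require $p^*=\theta\cdot\tilde x$. Consider the rhombus with vertices $p^*\pm a$ and $p^*\pm ia\tan(\pi/36)$, and the function
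$$\chi(\zeta)=\exp\big(-(\zeta-p^*+a)^{-12}-(\zeta-p^*-a)^{-12}\big).$$
On the rhombus, both twelfth powers have argument in $[-\pi/3,\pi/3]$. So $\chi$ is holomorphic inside and continuous on the closure, and $|\chi|\le e^{-ct^{-12}}$ on the boundary.

At boundary points with $t\ge R^{-1/4}$, use (4). At the others, $|\chi|\le e^{-cR^3}$, while (3) gives $|\Lambda_\theta G_\zeta|\le Ce^{R^2}$. Thus, uniformly on the boundary,
$$|\chi(\zeta)\,\Lambda_\theta G_\zeta|\le C\|u\|_\theta+o(1).\tag{5}$$

**Step 4: the residual is bounded below.** Choose $s<s'<d(x,\tilde x)$. By Lemma 1, there are $a>0$ and a nonempty open set of directions $\theta$ for which $p^*=\theta\cdot\tilde x$ is at distance at least $2a$ from $I_\theta(s')$.

Take $\Lambda F=F(\tilde x)-PF$. Since $P_\theta G_\zeta$ is holomorphic in $\zeta$ on the rhombus,
$$\frac1{2\pi i}\oint\chi(\zeta)\,\Lambda_\theta G_\zeta\,d\zeta=\chi(p^*)e^{-(p^*)^4}\ge c .$$
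By (5), $\|e_{\tilde x}-v_N\|_\theta\ge c$ for these directions. Integrating in $\theta$ and using (2), we conclude that $D_N\ge c$ whp.

**Step 5: arbitrary depth.** Let $E\subset\mathbb R^N$ be the span of the vectors $(\partial^\kappa\sigma_{\vartheta_j}(x))_{j\le N}$, $|\kappa|\le K$. Form a second network $\bar f$ by independently resampling the component in $E^\perp$ of each row of $W^2$, keeping all other parameters.

The two networks have the same derivatives at $x$ up to order $K$, and hence the same attribution. Given the shared variables, they are independent and identically distributed. Jensen's inequality gives
$$\mathbb P(\operatorname{err}(a)\le\varepsilon)^2\le\mathbb P\big(|f(\tilde x)-\bar f(\tilde x)|\le2\varepsilon\big).\tag{6}$$

If $L=1$, then given the first layer, $f(\tilde x)-\bar f(\tilde x)$ is Gaussian with variance $2\tau^2D_N^2$.

If $L>1$, then given the first layer, the pairs $(h^2_j(\tilde x),\bar h^2_j(\tilde x))$ are i.i.d. centered Gaussian. Whp their variances are at most $C$, and their difference has variance $2\tau^2D_N^2\ge c$. Such covariance matrices form a compact set. On this set, $\mathbb E(\sigma(h)-\sigma(\bar h))^2$ is continuous and positive, because $\sigma$ is injective. By Chebyshev's inequality, whp the two activation vectors are bounded and separated by a constant in $\|\cdot\|_N$. The next layer therefore has the same properties, and we continue by induction.

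In all cases, the output difference is conditionally Gaussian with variance at least $c$ whp. The right side of (6) is at most $C\varepsilon+o(1)$. ∎

### Proof of Theorem 2

Choose $\Gamma'>\Gamma$ with $\liminf(\log K)/\lambda_N>\Gamma'd(x,\tilde x)$. Choose $r_1>r_0$ so that the value $\Gamma_1$ of $\Gamma$ computed with $r_1$ is less than $\Gamma'$. Fix $\rho_1\in(\rho\Gamma_1/\Gamma',\rho)$, and put $\delta=\rho/(\Gamma'R_N)$ and
$$Z=\big\{y\cos t+i(I+yy^{\mathsf T})^{1/2}\nu\sin t:\ y,\nu\in\mathbb R^n,\ |y|\le r_1,\ |\nu|\le1,\ |t|\le\delta\big\}.$$

**Step 1: the network is holomorphic near $Z$.** Whp all weight matrices and bias vectors have operator norm at most $3\sqrt N$. We show by induction on $\ell\le L$ that whp:

1. $h_j^\ell(Z)\subset\mathcal D(\rho_1)$ for every $j$;
2. $\sup_Z\|\operatorname{Im}h^\ell\|_N\le(\tau_*^{\ell-1}\sqrt{1+r_1^2}+o(1))\delta$;
3. $N^{-1}\sum_j\sup_Z|\operatorname{Im}h_j^\ell|^4\le\delta^3$.

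For $\ell=1$, properties 2 and 3 follow from the law of large numbers. A first-layer neuron satisfies $|\operatorname{Im}h|\le|\sin t|\sqrt{|w|^2+(w\cdot y)^2}$. If $|\operatorname{Re}h|\le1$, then $|w\cdot y|\le(|b|+1)/\cos t$, and so $|\operatorname{Im}h|\le(|\vartheta|+1)\tan\delta$. Since $\max_j|\vartheta_j|\le(1+o(1))R_N$ whp, property 1 follows.

For the induction step, condition on the first $\ell$ layers. On $\mathcal D(\rho_1)$,
$$|\operatorname{Im}\sigma(h)|\le(\sup\nolimits_{\mathbb R}\sigma')\,|\operatorname{Im}h|+C|\operatorname{Im}h|^2 .$$
By properties 2 and 3, the $\operatorname{Im}h_j^{\ell+1}$ are i.i.d. centered Gaussian processes with standard deviation at most
$$\varsigma=\big(\tau_*^\ell\sqrt{1+r_1^2}+o(1)\big)\delta .$$
By the chain rule, their $L^2$ increments are $C$-Lipschitz in $(y,\nu,t)$. Their covering numbers are therefore $\mathcal N(\epsilon)\le(C/\epsilon)^{2n+1}$ for $\epsilon\le1$.

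Let $Y_j=\sup_Z|\operatorname{Im}h_j^{\ell+1}|$. The Dudley and Borell–TIS inequalities (Adler and Taylor 2007) give
$$\mathbb EY_j\le C\int_0^\varsigma\!\sqrt{\log(2\mathcal N(\epsilon))}\,d\epsilon\le C\delta\sqrt{\log(1/\delta)},\qquad\mathbb P(Y_j>\mathbb EY_j+u)\le e^{-u^2/(2\varsigma^2)}.$$
A union bound gives $\max_jY_j\le\varsigma R_N+o(1)<\rho_1$ whp, which is property 1. Also $\mathbb EY_j^4\le C\delta^4\log^2(1/\delta)$, which gives property 3. For property 2, apply Chebyshev's inequality at the polylogarithmically many points of a $\delta^2$-net of the parameters. Then use that $h^{\ell+1}$ is $C$-Lipschitz in $\|\cdot\|_N$.

Thus whp $f$ is holomorphic near $Z$. The operator norm bounds give $|f|+|\nabla f|\le N$ on $Z$.

**Step 2: re-expansion.** Let $y\in[x,\tilde x]$ and $d_y=d(x,y)$. By Lemma 1, $d_y\le d(x,\tilde x)$. The unit-speed geodesic $\mathbf c$ from $x$ to $y$ extends to an entire curve with
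$$\mathbf c(\xi+it)=\mathbf c(\xi)\cos t+i\mathbf c'(\xi)\sin t .$$
By Lemma 1 again, it maps the rectangle $[-\delta,d_y+\delta]+i[-\delta,\delta]$ into $Z$. Put
$$\eta=\tfrac12e^{-\pi d_y/(2\delta)},\qquad z(\omega)=-\frac{2\delta}\pi\log\big(1-(1-\eta)\omega\big),\qquad\omega_y=\frac{1-2\eta}{1-\eta}.$$
The map $z$ sends the closed unit disc into that rectangle. Moreover, $z(0)=0$, $z(\omega_y)=d_y$ and $0\le\omega_y\le1-\eta$.

Let $\mathcal E_yF$ be the Taylor polynomial of degree $K-1$ of $F\circ\mathbf c\circ z$ at $0$, evaluated at $\omega_y$. It is a deterministic linear combination of the derivatives of $F$ at $x$ of order below $K$. Cauchy's estimates give
$$|\mathcal E_yF-F(y)|\le\eta^{-1}e^{-K\eta}\sup\nolimits_Z|F|.\tag{7}$$
Since $\pi/(2\delta)=\Gamma'\lambda_N$, we have $K\eta\ge e^{c\sqrt{\log N}}$ and $\eta^{-1}=N^{o(1)}$, uniformly in $y$. Hence
$$a_i=\Delta_i\int_0^1\mathcal E_{x+t\Delta}[\partial_if]\,dt$$
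has the required properties. ∎

### Proof of Theorem 3

Let $\mathcal H$ be the closed span of $\{e_y:y\in B_s\}$ in $L^2(\gamma)$. The conditional variance in the theorem equals $\tau^2\operatorname{dist}(e_{\tilde x},\mathcal H)^2$.

**Upper bound.** The interior points of $B_s$ also span $\mathcal H$. For a finite sum $Y=\sum c_if(y_i)$ over such points,
$$\mathbb E(f(\tilde x)-Y)^2=\tau^2\Big\|e_{\tilde x}-\sum c_ie_{y_i}\Big\|^2_{L^2(\gamma)} .$$
Theorem 2, applied with each $y_i$ as baseline, estimates $Y$ with error tending to zero in probability. The fourth moment of $Y$ is bounded. Clipping the estimate at a large constant therefore makes its limiting $L^2$ error arbitrarily small. This proves the upper bound.

**Lower bound.** Given the first layer and the derivatives, $f(\tilde x)$ has conditional variance $\tau^2D_N^2$. By (2) and Fatou's lemma, it suffices to show that every subsequence of $(v_N)$ has a further subsequence converging almost everywhere to some $v\in\mathcal H$.

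**Step 1: a limit exists.** Put $A_N(\theta)=1+\|v_N\|_\theta$. These functions are bounded in $L^2(d\theta)$. Fix $s''>s'>s$, and center two rhombi at the endpoints of $I_\theta(s'')$, with $2a=\min(1,s''-s')$. By (5) with $\Lambda=P$ and the maximum principle, $|P_\theta G_\zeta|\le CA_N(\theta)$ on their vertical diagonals.

Let $t_0=a\tan(\pi/36)$ and $\mathcal R_t=I_\theta(s'')+i[-t,t]$. For $G$ holomorphic near $\mathcal R_t$, we have $P_\theta G=\frac1{2\pi i}\oint_{\partial\mathcal R_t}G(\zeta)e^{\zeta^4}P_\theta G_\zeta\,d\zeta$. Using (4) on the horizontal sides, we get
$$|P_\theta G|\le A_N(\theta)\,e^{Ct^{-4}}\sup_{\mathcal R_t}|G|\qquad(R^{-1/4}\le t\le t_0).\tag{8}$$

In particular, the homogeneous polynomial $\theta\mapsto P_N[(\theta\cdot y)^k]$ has $L^2(d\theta)$ norm at most $C^{k+1}$. The coefficients of a homogeneous polynomial of degree $k$ are at most $C^{k+1}$ times this norm. Hence $|P_N[y^\kappa]|\le C^{|\kappa|+1}$ for all $\kappa$.

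Pass to a subsequence on which all these moments converge, and call the limiting functional on polynomials $P_\infty$. Then $\Phi(\xi)=\lim P_N[e^{i\xi\cdot y}]$ is entire of exponential type.

By Runge's theorem, there are polynomials $Q_m$ converging to $\sigma$ locally uniformly on $|\operatorname{Im}h|<\rho$. On any bounded set of $\vartheta$, (8) with a small fixed $t$ gives
$$|v_N(\vartheta)-P_N[Q_m(w\cdot y+b)]|\le\epsilon_mA_N(w/|w|),$$
where $\epsilon_m\to0$ independently of $N$. Thus $v_N$ converges in $L^2_{\rm loc}$ to $v=\lim_mP_\infty[Q_m(w\cdot y+b)]$.

Pass to a further subsequence converging almost everywhere. By Fatou's lemma, $v\in L^2(\gamma)$ and $A=\liminf A_N\in L^2(d\theta)$. Taking $t=\min(t_0,|\omega|^{-1/5})$ in (8) gives
$$|\Phi(\omega\theta)|\le A(\theta)\,e^{C(1+|\omega|^{4/5})}\max_{p\in I_\theta(s'')}|e^{i\omega p}|\qquad(\omega\in\mathbb C).\tag{9}$$

**Step 2: smoothed versions of $v$ lie in $\mathcal H$.** The point $z^*=e^{-s}x$ is interior to $B_s$. It satisfies $1+p\,\theta\cdot z^*\ge3/4$ for $p\in I_\theta(s)$. To see this, assume by symmetry that $\theta\cdot x=\sinh m\ge0$. The product $p\,\theta\cdot z^*$ can be negative only if $m<s$. Its absolute value is then at most $e^{-s}\sinh m\,\sinh(s-m)\le1/4$.

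We can therefore choose $\eta>0$ and a closed Euclidean ball $U\subset B_s$ about $z^*$ such that
$$1+p\,\theta\cdot z\ge\tfrac12\qquad(z\in U,\ p\in I_\theta(s+2\eta)).\tag{10}$$
Choose a smooth probability density $\psi$ supported in $U$ whose transform $\hat\psi(\xi)=\int\psi(z) e^{i\xi\cdot z}dz$ satisfies $|\hat\psi(\xi)|\le Ce^{-|\xi|^{9/10}}$ on $\mathbb R^n$. Such Gevrey bump functions exist (Hörmander 1990, §1.3).

For $0<\alpha<1$, the function $\Phi(\alpha\xi)\hat\psi((1-\alpha)\xi)$ is entire of exponential type. By (9), it lies in $L^1\cap L^2(\mathbb R^n)$. By the Paley–Wiener theorem, it is the transform of a continuous compactly supported function $\phi_\alpha$.

Restricting this transform to $\mathbb C\theta$ gives the transform of the projection of $\phi_\alpha$ onto $\theta$. By (9) and the one-dimensional Paley–Wiener theorem, that projection is supported in $\alpha I_\theta(s'')+(1-\alpha)\,\theta\cdot U$. This holds for almost every $\theta$, and hence for every $\theta$ by continuity.

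Helgason's support theorem (Helgason 1999, Ch. I, §2) concerns a continuous compactly supported function whose integrals vanish on all hyperplanes missing a compact convex set. It states that the function is supported in that set. With Lemma 1, it gives $\operatorname{supp}\phi_\alpha\subset\alpha B_{s''}+(1-\alpha)U$. Letting $s''\downarrow s$ and using convexity, we obtain $\operatorname{supp}\phi_\alpha\subset B_s$.

Define $\Pi_z(w,b)=(\alpha w,\ b+(1-\alpha)w\cdot z)$. Then
$$v^\alpha(\vartheta):=\int\psi(z)\,v(\Pi_z\vartheta)\,dz=\int\phi_\alpha(y)\,e_y(\vartheta)\,dy .$$
Indeed, with $Q_m$ in place of $\sigma$ this is an identity between moments, and we let $m\to\infty$ in $L^2_{\rm loc}$. Hence $v^\alpha\in\mathcal H$.

**Step 3: removing the smoothing.** As $\alpha\uparrow1$, $v^\alpha\to v$ in $L^2_{\rm loc}$. Since $\mathcal H$ is weakly closed, it remains to bound $v\circ\Pi_z$ in $L^2(\gamma)$, uniformly for $z\in U$ and $\alpha$ near one. Write $\vartheta=r(\theta,-p)$ with $r>0$.

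If $p\in I_\theta(s+2\eta)$, then (10) gives
$$|\Pi_z\vartheta|^2-|\vartheta|^2=-2(1-\alpha)r^2\big(1+p\,\theta\cdot z+O(1-\alpha)\big)\le0 .$$
Since $\det\Pi_z=\alpha^n$, these $\vartheta$ contribute at most $\alpha^{-n}\|v\|^2_{L^2(\gamma)}$ to the squared norm.

If $p\notin I_\theta(s+2\eta)$, write $\Pi_z\vartheta=\alpha r(\theta,-p')$. Then $p=\alpha p'+(1-\alpha)\theta\cdot z$, so $p'$ also lies outside this interval. Apply (8) with $s''=s+\eta$ and $t=t_0\le\eta$. On $\mathcal R_t$, the argument $\alpha r(\zeta-p')$ lies in the sector $|\operatorname{Im}h|\le|\operatorname{Re}h|$. Hence $|v(\Pi_z\vartheta)|\le CA(\theta)(1+|\vartheta|)$ almost everywhere, and this bound lies in $L^2(\gamma)$.

Thus $v\in\mathcal H$, which proves the limit formula. The limit is zero when $\tilde x\in B_s$. Otherwise it is positive, by Step 4 of the proof of Theorem 1. ∎

### Proof of Theorem 4

Let $U_\delta$ be the complex $\delta$-neighborhood of $[x,\tilde x]$. We show by induction that, with probability as close to one as desired, $\sup_{U_\delta}\|\sigma(h^\ell)\|_N\le A$ for some $\delta$ and $A$ independent of $N$.

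Assume this for layer $\ell$. The vector $\sigma(h^\ell)$ is real at real points. Cauchy's estimate therefore gives $\|\operatorname{Im}\sigma(h^\ell)\|_N\le2A\delta'/\delta$ on $U_{\delta'}$ for $\delta'\le\delta/2$. Conditionally on the first $\ell$ layers, each $h_j^{\ell+1}(z)$ is Gaussian with bounded variance. The variance of its imaginary part is arbitrarily small when $\delta'$ is small. The same is true of the first layer directly.

The growth hypothesis now bounds $\mathbb E\|\sigma(h^{\ell+1}(z))\|_N^2$ uniformly on $U_{\delta'}$. Integrate over $U_{\delta'}$, apply Markov's probability inequality, and use the sub-mean-value property. This gives the required bound on $U_{\delta'/2}$.

For the output, the conditional bound $\mathbb E|f(z)|^2\le\tau^2A^2$ and the same argument bound $f$ and $\nabla f$ on a fixed complex neighborhood of the segment. Repeat the re-expansion in the proof of Theorem 2 with $\mathbf c(z)=x+z\Delta$, with $d_y=t$ for $y=x+t\Delta$, and with a small fixed $\delta$. The parameter $\eta$ is now bounded below by a constant, so (7) gives the result. ∎

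### Proofs of the Corollaries

**Corollary 1.** Data processing for the KL divergence gives, for every event $E$,
$$\mathbb Q_N(E)\le\frac{\mathrm{KL}(\mathbb Q_N\|\mathbb P_N)+\log2}{\log(1/\mathbb P_N(E))}.$$
Apply this to the success event in Theorem 1 and to the failure events in Theorems 2 and 4.

In both training examples, $\mathrm{KL}(\mathbb Q_N\|\mathbb P_N)\le\mathbb E_{\mathbb P_N}\mathcal L=O(1)$. For the posterior this follows from Jensen's inequality. For Langevin dynamics it follows from Harel et al. (2025), who prove this bound at all times for any Markov process started from $\mathbb P_N$ with a stationary law proportional to $e^{-\mathcal L}\mathbb P_N$, where $\mathcal L\ge0$. ∎

**Corollary 2.** The quantities $f(x),g_1,\dots,g_K$ depend only on the derivatives at $x$ along the line through $x$ and $\tilde x$. Parametrize this line as $y_0+c\,p\,\theta$, where $y_0\perp\theta$ and $c=\sqrt{1+|y_0|^2}$.

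Along the line, a first-layer preactivation equals $c(w'p+b')$, with $w',b'$ independent standard Gaussians. The restriction is thus a network with one input. Its first-layer activation is, up to a constant factor, the original activation with $\beta$ replaced by $c\beta$.

Steps 1–4 of the proof of Theorem 1 involve only the first layer. Step 5 uses only the continuity, injectivity and linear growth of the later activations. That proof therefore applies with threshold $c\,|\operatorname{arsinh}p_{\tilde x}-\operatorname{arsinh}p_x|$, where $p_x$ and $p_{\tilde x}$ are the parameters of the two endpoints. The hyperbolic line element along the line is $c\,dp/\sqrt{1+p^2}$, so this threshold is the length of the segment. ∎
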